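# Computability of Self-Stabilizing Planning for Average Reward Decentralized POMDPs with Passive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** One attraction of average reward in decentralized partially observable Markov decision processes (Dec-POMDPs) is that the performance of fully stochastic finite state controllers need not depend on how the system was started. We ask whether the best such performance can be computed. We consider problems with positive transition probabilities in which actions do not affect observations. The ordinary optimum is computable in this class, but we show that the best start-independent reward is not. With four agents it is undecidable whether it equals 1 or is at most 0.9995, even though observations are independent over time and two-node controllers that start together earn the optimal reward 1. For the same class we give an algorithm that computes the best start-independent reward to any precision if there are two agents, or if every joint observation is possible.

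**Keywords:** Dec-POMDP, average reward, finite state controllers, self-stabilization, undecidability.

## 1 Introduction

Teams of wireless devices or robots run for a long time, and their members are switched on and restarted at different moments. Two transmitters that must take turns can do so forever if they start together. Otherwise they must find a common rhythm from what they observe. A plan for such a team should work from any initial condition. In distributed computing this property is called self-stabilization [11].

Average reward Dec-POMDPs offer a way to obtain it. Pajarinen and Peltonen [19] optimize fully stochastic finite state controllers (FSCs) by expectation maximization (EM). They point out that no initial belief is needed when the resulting Markov chain is unichain, and their method needs no discount factor either. The user still chooses the size of the controllers. It is therefore natural to ask how much reward becomes available as the size grows, and how large a controller must be to get close to that amount. We call the limit the *self-stabilizing value*. It bounds what EM, or any other method that returns such controllers, can achieve.

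Average reward planning is undecidable in general [17], but that result relies on worlds that can remember their past for arbitrarily long. If all transition probabilities are positive, the ordinary optimum is easy to approximate by finite-horizon planning. One might expect the same of the self-stabilizing value. We study this question for positive transitions and *passive sensing*, where actions affect the world and the reward but not the observations.

Our first result is that the self-stabilizing value is uncomputable with four agents (Theorem 1). Each agent sees one random digit modulo 5 per step, and the world forgets its state with probability 1/2 per step. It follows that no computable rule can choose a sufficient controller size. Our second result is an algorithm for the self-stabilizing value in the same class when there are two agents, or when there are any number of agents and every joint observation is possible (Theorem 2). To our knowledge these are the first results on the computability of this value for several agents in a uniformly mixing world. The case of three agents remains open.

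## 2 Related Work

We discuss average reward planning, coordination without communication, and the sources of our techniques.

For *POMDPs*, approximating the optimal average reward is undecidable [17], although finite memory is nearly optimal [8]. Ergodicity conditions restore approximability for POMDPs [20], for blind MDPs [6], and for zero-sum games with public signals [7]. For *Dec-POMDPs*, the finite-horizon problem is NEXP-complete [4]. Fixed-size FSCs have been optimized by nonlinear programming and EM, for discounted reward [2,15] and for average reward [19]. These methods do not bound the loss caused by fixing the size.

*Non-interactive simulation* asks what two parties can agree on from correlated samples. Gács and Körner [12] and Witsenhausen [22] showed that connectivity of the support is what obstructs agreement. The approximate problem is decidable for two parties with independent, identically distributed samples [14,9,13]. This is the closest earlier work to Theorem 2. There the parties share a numbering of the samples and answer once. Our agents have no common time origin, act at every step, may be more than two, and observe a hidden Markov process.

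Theorem 1 combines Denef's undecidability theorem [10] with low-degree testing [5,1]. Checking quadratic equations through linear and quadratic functions comes from probabilistically checkable proofs [3]. The new step is to let the passage of time perform polynomial multiplication. Theorem 2 uses two known ideas: smoothing functions of correlated variables [18], and reducing dimension at random and then fixing the best choice [21,13]. Our random reduction is a block bootstrap [16] with corrected marginals.

## 3 Dec-POMDP

A Dec-POMDP has $N$ agents and finite sets of states $S$, actions $A_i$ and observations $O_i$. In state $s$ the joint action $\boldsymbol a$ earns $R(s,\boldsymbol a)$. The next state is drawn from $P(s'|s,\boldsymbol a)$ and the joint observation from $P(\boldsymbol o|s',\boldsymbol a)$. Agent $i$ sees only $o_i$. All input numbers are rational. The FSC of agent $i$ has nodes $q_i$ and probabilities $P(a_i|q_i)$ and $P(q_i'|q_i,o_i)$. It is *fully stochastic* if all of these are positive. Agents randomize independently.

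Throughout the paper we assume **positive transitions**,
$$\delta=\min_{s,\boldsymbol a,s'}P(s'|s,\boldsymbol a)>0,$$
and **passive sensing**: the state is a pair $s=(c,e)$ with
$$P(s'|s,\boldsymbol a)=P(c'|s,\boldsymbol a)\,P(e'|e),\qquad P(\boldsymbol o|s',\boldsymbol a)=P(\boldsymbol o|e').$$
Thus the agents observe an uncontrolled process $e$ and act on a hidden component $c$. Except in Section 4.1, rewards are scaled to $[0,1]$.

### 3.1 Self-Stabilizing Value

The average reward of a policy is $\liminf_T\frac1T\sum_{t<T}E[R(s_t,\boldsymbol a_t)]$. Let $V_{\rm opt}$ be its supremum over all decentralized policies. The **self-stabilizing value** is
$$V_{\rm stab}=\sup_{\text{FSCs}}\ \min_{s_0,\boldsymbol q_0}\ \big(\text{average reward from }(s_0,\boldsymbol q_0)\big).$$

Given all values of $e$, $\boldsymbol o$ and $\boldsymbol a$, the component $c$ is a Markov chain with transition probabilities at least $\delta$. Fix $k\ge2$. Let $\Phi$ be the expected current reward given the last $k$ values of $(e,\boldsymbol o,\boldsymbol a)$, computed as if $c$ had a fixed value at the start of those $k$ steps. Then for all FSCs, all initial conditions and all $t\ge k$,
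$$\big|E[R(s_t,\boldsymbol a_t)]-E[\Phi]\big|\le(1-\delta)^{k-1}. \tag{1}$$

In a *window policy*, each agent draws an independent private symbol from a fixed distribution on a finite set at every step. Its action is a fixed function of its last $W$ observations and last $W$ private symbols, for some $W$.

**Proposition 1.** *$V_{\rm stab}$ equals the supremum of the average reward over fully stochastic FSCs. It also equals the supremum over window policies.*

*Proof.* Fully stochastic FSCs give a positive transition matrix on the pairs $(s,\boldsymbol q)$, so their reward does not depend on the start. Conversely, mix the parameters of any FSCs with uniform distributions, and let the mixing weight tend to zero. Every limit point of the stationary distributions is stationary for the original chain. Its reward is therefore at least the minimum over initial conditions.

A window policy is an FSC, and by (1) its reward does not depend on the start. Conversely, a fully stochastic FSC can be run by drawing at each step a private random table that lists the next node for every $(q_i,o_i)$ and the action for every $q_i$. With positive probability the listed next nodes are all equal. Hence the current action is determined by the last $W$ steps with probability tending to one as $W\to\infty$. Now apply (1) with $k$ large. ∎

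The supremum over FSCs that give a unichain Markov chain, the setting of the nonlinear program in [19], is therefore also $V_{\rm stab}$.

Call a joint observation *possible* if $P(\boldsymbol o|e)>0$ for some $e$. We delete individual observations that never occur. A **common bit** is a nonconstant $\{0,1\}$-valued function on the possible joint observations that each agent can evaluate from its own component. The first part of the next statement is a standard bounded-bias argument, compare [20].

**Proposition 2.** *$V_{\rm opt}$ does not depend on the initial belief and is computable to any precision. If there is a common bit, then $V_{\rm stab}=V_{\rm opt}$.*

*Proof.* Let $U_T$ be the largest expected $T$-step reward over all initial states and deterministic policies. Conditioning on the past shows that no policy earns more than $U_T$ in expectation in any $T$ consecutive steps.

Take a state and a policy attaining $U_T$. Let $v(s_1)\le U_T$ be the expected reward of this policy after the first step, given the next state $s_1$. Every $s_1$ has probability at least $\delta$, so $\delta(U_T-v(s_1))\le1$. The same policy therefore earns at least $U_T-1/\delta$ from every state. Repeating it gives
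$$(U_T-1/\delta)/T\le V_{\rm opt}\le U_T/T.$$

Now suppose there is a common bit. Let the agents also restart this policy whenever the last $r$ common bits are all 1. From any initial nodes they almost surely become synchronized. The frequency of these extra restarts tends to zero as $r\to\infty$. Every restart is a stopping time, and each interruption loses at most $T$. Letting $r\to\infty$ and then $T\to\infty$ gives $V_{\rm stab}\ge V_{\rm opt}$. The reverse inequality is immediate. ∎

## 4 Self-Stabilizing Planning

We first show that $V_{\rm stab}$ is uncomputable in general. We then give conditions under which it can be computed.

### 4.1 Analysis: Uncomputable with Four Agents

The four agents will observe the terms of a random arithmetic progression in $\mathbb F=\mathbb F_5$. Any two of them see independent data, so they cannot agree on a clock. They can, however, apply the same linear or quadratic function to their histories, and the reward can check that they do. We use this to make them exhibit a solution of an arbitrary polynomial equation.

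**Preliminary.** Denef [10] proved the following: *no algorithm decides whether a given polynomial equation in several unknowns, with coefficients in $\mathbb F[z]$, has a solution in $\mathbb F[z]$.* His theorem holds in every positive characteristic.

We also need a low-degree test. It is a variant of [5,1], and the Appendix gives a proof.

**Lemma 1.** *Let $m\in\{2,3\}$, $\epsilon\le1/1000$ and $f_0,\dots,f_m:\mathbb F^W\to\mathbb F$. Suppose that for independent uniform $x,d\in\mathbb F^W$,*
$$\Pr\Big[\sum_{j=0}^m(-1)^j\tbinom mj f_j(x+jd)\ne0\Big]\le\epsilon .$$
*Then $f_0$ differs from some polynomial of degree less than $m$ on at most a $16\epsilon$ fraction of $\mathbb F^W$.*

**Theorem 1.** *From a polynomial equation over $\mathbb F[z]$ one can compute a four-agent Dec-POMDP with positive transitions, passive sensing and rewards in $[-1,2]$ that has the following properties.*

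1. *At each step, agent $j\in\{0,1,2,3\}$ observes $\xi+j\zeta$, where $\xi,\zeta\in\mathbb F$ are fresh, independent and uniform.*
2. *$V_{\rm opt}=1$, and deterministic two-node FSCs attain it from a common start.*
3. *If the equation has a solution in $\mathbb F[z]$, then $V_{\rm stab}=1$. Otherwise $V_{\rm stab}\le0.9995$.*

*Hence it is undecidable which case of item 3 holds.*

*Proof.* **Normal form.** For $u\in\mathbb F[z]$ write $\bar u(z)=u(1/z)$. We convert the equation into a system, in unknowns $u_1,\dots,u_n\in\mathbb F[z]$, whose equations have the forms
$$u_i=1,\qquad u_i=zu_j,\qquad u_i+u_j=u_k,\qquad u_i\bar u_j+\bar u_iu_j=u_k\bar u_l+\bar u_ku_l. \tag{2}$$
With extra unknowns, the first three forms express all linear equations. It remains to express a product $uv=w$. Introduce unknowns $p,y,y'$ and require
$$y+y'=1+zy',\qquad 1\cdot\bar p=v\bar y,\qquad u\bar p=w\bar y. \tag{3}$$
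The first equation gives $y(1)=1$, so $y\ne0$. The other two then give $uv=w$. Conversely, if $uv=w$, take any $m\ge\max(1,\deg v)$ and put $y=z^m$, $y'=1+\dots+z^{m-1}$ and $p=z^m\bar v$.

Each of the last two equations in (3) has the form $\Gamma=0$, where $\Gamma=u_i\bar u_j-u_k\bar u_l$. This is equivalent to the pair
$$\Gamma+\bar\Gamma=0,\qquad z\Gamma+z^{-1}\bar\Gamma=0,$$
because the pair implies $(z-z^{-1})\Gamma=0$. After naming $zu_i$ and $zu_k$ as new unknowns, both equations have the fourth form in (2).

**Polynomials as functions of a history.** Write a history as $x=(x_0,x_1,\dots)$, where $x_j$ was observed $j$ steps ago. The history one step earlier is $\tau x=(x_1,x_2,\dots)$. For $u=\sum_j\alpha_jz^j$ put $L_u(x)=\sum_j\alpha_jx_j$. Then $L_1(x)=x_0$ and $L_{zu}(x)=L_u(\tau x)$.

Consider the linear map that sends $x_ix_j$ to $z^{i-j}+z^{j-i}$, defined on quadratic forms in finitely many variables. It sends $L_uL_v$ to $u\bar v+\bar uv$. Since $2\ne0$ in $\mathbb F$, a form is in its kernel exactly when, for each $m\ge0$, the coefficients of the monomials $x_jx_{j+m}$ sum to zero. By telescoping, these are exactly the forms $H(x)-H(\tau x)$ with $H$ a quadratic form. So the fourth equation in (2) holds if and only if there is a quadratic form $H$ with
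$$L_{u_i}(x)L_{u_j}(x)-L_{u_k}(x)L_{u_l}(x)=H(x)-H(\tau x). \tag{4}$$

**The Dec-POMDP.** An action is one of two clock symbols, *tick* and *tock*, or a vector over $\mathbb F$. The vector has one coordinate $i$ for each unknown and one coordinate $h$ for each equation of the fourth form.

Let $e=(\xi,\zeta)$. Let $\boldsymbol a=(a^0,\dots,a^3)$ and $\boldsymbol b=(b^0,\dots,b^3)$ be joint actions, thought of as the current and the previous one. Define $\phi(\boldsymbol b,e,\boldsymbol a)=1$ if one of the following two tests passes, and $\phi=0$ otherwise.

- *Clock test.* All $a^j$ equal one clock symbol and all $b^j$ equal the other.
- *Algebraic test.* All eight actions are vectors. For every $i$ and $h$,
$$a^0_i-2a^1_i+a^2_i=0,\qquad a^0_h-3a^1_h+3a^2_h-a^3_h=0. \tag{5}$$
Moreover, for each equation (2) of the system, the corresponding relation holds:
$$a^0_i=\xi,\qquad a^0_i=b^0_j,\qquad a^0_i+a^0_j=a^0_k,\qquad a^0_ia^0_j-a^0_ka^0_l=a^0_h-b^0_h. \tag{6}$$

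The state is $(c,e)$, where $c$ is a joint action. With probability 1/2 the next $c$ is the joint action just taken. Otherwise it is uniform. The next $e$ is independent and uniform. The reward is
$$R((c,e),\boldsymbol a)=2\phi(c,e,\boldsymbol a)-\operatorname*{mean}_{\boldsymbol b}\phi(\boldsymbol b,e,\boldsymbol a).$$
No agent observes $c$. Hence under every policy, for $t\ge1$,
$$E[R(s_t,\boldsymbol a_t)]=E[\phi(\boldsymbol a_{t-1},e_t,\boldsymbol a_t)].$$
So the average reward is the frequency with which a test passes. Alternating tick and tock from a common start proves item 2.

**Solvable case.** Take a solution of (2), and for each coordinate $h$ a form $H$ satisfying (4). Every agent evaluates the functions $L_{u_i}$ and $H$ on its own history and plays the resulting vector. The four histories are $x+jd$, for $j=0,\dots,3$. Second differences of linear functions and third differences of quadratic functions vanish, so (5) holds. The relations (6) hold by construction. This window policy has reward 1.

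**Unsolvable case.** Suppose that $V_{\rm stab}>1-1/2000$. By Proposition 1, some window policy fails both tests with probability less than $1/2000$. We derive a solution of (2).

The action processes of agents 0 and 1 are independent and stationary. Let $p_j$ be the probability that agent $j$ plays a clock symbol. By stationarity, each of the pairs (tick, tock) and (tock, tick) has probability at most $p_j/2$ for that agent. So the clock test passes with probability at most $p_0p_1/2$. With probability $p_0p_1$ both agents play clock symbols, and then the algebraic test fails. Thus failure of both tests is at least as likely as success of the clock test. The algebraic test therefore passes with probability at least $1-\epsilon$, where $\epsilon=1/1000$.

From now on read clock symbols as the zero vector. Fix one coordinate. By averaging, fix the private symbols of agents 1, 2 and 3 so that the relation (5) for this coordinate fails with probability at most $\epsilon$. Their outputs are now functions $f_j(x+jd)$ of their windows. Given $x$, let $f_0(x)$ be an output of agent 0 that makes the relation most likely to hold.

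With $f_0$ the relation fails with probability at most $\epsilon$. The relation determines the output of agent 0 uniquely, so the true output differs from $f_0(x)$ with probability at most $2\epsilon$. By Lemma 1, the true output differs from a polynomial $g(x)$ with probability at most $18\epsilon$. The degree of $g$ is at most 1 for a coordinate $i$ and at most 2 for a coordinate $h$. By stationarity, the previous output differs from $g(\tau x)$ with probability at most $18\epsilon$.

Each relation (6) involves at most six outputs. Replace them by their polynomials. The result is an equation of degree at most 2 in $x_0,\dots,x_W$ that holds with probability at least $1-109\epsilon>2/5$. A nonzero polynomial of degree at most 2 over $\mathbb F$ vanishes on at most $2/5$ of all points, so the equation is an identity.

Let $L_{u_i}$ be the linear part of the polynomial for coordinate $i$. The linear parts of the first three kinds of identity give the first three kinds of equation in (2). The quadratic part of the fourth kind gives (4). So the system is solvable. ∎

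**Corollary 1.** *The following hold for Dec-POMDPs with positive transitions, passive sensing and rewards in $[-1,2]$.*

1. *For every computable function $f$ there is a four-agent problem, of some description length $n$, with $V_{\rm stab}=1$, in which all fully stochastic FSCs with at most $f(n)$ nodes per agent earn at most $0.9995$.*
2. *For every $\varepsilon>0$ there is a fixed number of agents for which it is undecidable whether $V_{\rm stab}=1$ or $V_{\rm stab}\le\varepsilon$.*

*Proof.* The existence of fully stochastic FSCs of a given size with reward above $0.9995$ is a first-order statement about real numbers, so it is decidable. A computable size bound would therefore contradict Theorem 1.

For item 2, use $m$ groups of four agents with independent observations, and replace $\phi$ by the product of their tests. Under a window policy the groups are independent. The value is thus 1 in the solvable case and at most $0.9995^m$ otherwise. ∎

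In these problems the world mixes in a constant number of steps, and an optimal policy is known. What is undecidable is whether the agents can do without a common start.

### 4.2 A Method for Two Agents or Noisy Observations

For agent $i$, join two observations $v,v'\in O_i$ by an edge if $(v,\boldsymbol o_{-i})$ and $(v',\boldsymbol o_{-i})$ are both possible for some $\boldsymbol o_{-i}$. Call the problem **connected** if this graph is connected for every agent.

If every joint observation is possible, the problem is connected. A two-agent problem that is not connected has a common bit, namely the indicator of one component of the bipartite graph of possible pairs. The problems of Theorem 1 are not connected and have no common bit.

**Theorem 2.** *Consider Dec-POMDPs with positive transitions and passive sensing that are connected or have a common bit. There is an algorithm that, given such a problem and a rational $\varepsilon>0$, computes $V_{\rm stab}$ to within $\varepsilon$ and returns fully stochastic FSCs with average reward at least $V_{\rm stab}-\varepsilon$. In particular, it applies to every problem with positive transitions and passive sensing that has two agents, or in which every joint observation is possible.*

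The common bit case will follow from Proposition 2, so assume that the problem is connected. We relax policies to tables and show that tables can be made insensitive to individual observations. We then replace a long history by a synthetic one, resampled from a history of bounded length. The theorem is proved after four lemmas.

**Preliminary.** Let $Z_0,Z_1,\dots$ be the stationary process $(e,\boldsymbol o)$ listed backwards in time. We call the index a *site*. This process is a Markov chain on $\Omega=\{(e,\boldsymbol o):P(\boldsymbol o|e)>0\}$. Its transition matrix $Q$ is positive. Let $\rho$ be the least entry of $Q$ and $\pi$ its stationary distribution.

Write $x^i$ for the history of agent $i$, or just $x$ when one agent is under discussion. Write $x_B$ for its restriction to a set $B$ of sites. As before, $\tau x=(x_1,x_2,\dots)$. The letter $C$ denotes constants that can be computed from the problem and from the number $k$ in (1). They never depend on the length of a history.

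A *table* $F_i$ assigns to each history a distribution $F_i(\cdot|x)$ on words in $A_i^k$, which represent the last $k$ actions. It depends on finitely many sites, and it has *depth* $W$ if it depends only on $x_0,\dots,x_{W-1}$. Let $\partial^-$ and $\partial^+$ be the marginalizations that drop the newest and the oldest action, respectively. Define
$$\operatorname{val}(F)=E\sum_{\boldsymbol w}\Phi(Z_0,\dots,Z_{k-1};\boldsymbol w)\prod_iF_i(w_i|x^i),$$
$$\operatorname{def}(F_i)=E\,\|\partial^-F_i(x)-\partial^+F_i(\tau x)\|_1 .$$
The *defect* $\operatorname{def}(F_i)$ measures the inconsistency between successive steps. A window policy gives tables with zero defect and $\operatorname{val}(F)=E[\Phi]$. The expression inside the expectation in $\operatorname{val}$ is 1-Lipschitz in each $F_i$ for the norm $\|\cdot\|_1$.

**Lemma 2 (tables give controllers).** *For all tables and all $\lambda\in(0,1)$,*
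$$V_{\rm stab}\ge\operatorname{val}(F)-\frac1\lambda\sum_i\operatorname{def}(F_i)-Nk\lambda-(1-\delta)^{k-1}.$$

*Proof.* Each agent stores a word in $A_i^k$ and enough observations to evaluate its table. With probability $\lambda$ it *refreshes*, drawing a new word from $F_i(x)$. Otherwise it drops the oldest letter and appends a new one. The new letter is drawn from $F_i(x)$ conditioned on the remaining $k-1$ letters, or chosen arbitrarily if those letters have probability zero. The agent plays the newest letter.

Condition on all observations. Let $d_t$ be the $\ell_1$ distance between the law of the stored word and the current value $F^t$ of the table. The appending step is a stochastic map that sends $\partial^-F^t$ to $F^t$. Hence
$$d_t\le(1-\lambda)\big(d_{t-1}+\|\partial^-F^t-\partial^+F^{t-1}\|_1\big).$$
So $\limsup_t E[d_t]\le\operatorname{def}(F_i)/\lambda$ from every initial condition. The stored word equals the last $k$ actions unless a refresh occurred in the last $k$ steps. The agents are independent given the observations, so (1) finishes the proof. ∎

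For a vector-valued function $F$ of finitely many sites, define its *energy* $D(F)$ by
$$|\nabla_jF|^2(x)=\sum_{v\in O_i}\|F(x^{j\to v})-F(x)\|^2,\qquad D(F)=\sum_jE|\nabla_jF|^2 .$$
Here $x^{j\to v}$ is $x$ with site $j$ set to $v$, and $\|\cdot\|$ is the Euclidean norm. Call a Markov chain on $\Omega$ *regular* if its initial and transition probabilities are at least $\rho/2$. It need not be homogeneous. The following estimates are proved in the Appendix.

**Lemma 3 (energy estimates).**

(a) *For a regular chain and any set $J$ of sites,*
$$E\big\|F-E[F|x_{J^c}]\big\|^2\le C\sum_{j\in J}E|\nabla_jF|^2.$$
*Consequently, if two histories $X,X'$ both have the law of $x$ under this chain and agree outside $J$, then*
$$E\|F(X)-F(X')\|^2\le C\sum_{j\in J}E|\nabla_jF|^2. \tag{7}$$

*The remaining statements concern the stationary chain.*

(b) *If $\|F\|\le1$, then $D(E[F|x_B])\le C(D(F)+1)$ for every set $B$ of sites.*

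(c) *Let $G$ take values in $[0,1]^{A_i^k}$ and depend only on $Z_0,\dots,Z_{k-1}$ and on the other agents' observations at sites below $n$, where $n\ge k$. If the problem is connected, then $D(E[G|x_0,\dots,x_{n-1}])\le C$.*

(d) *Suppose that $\|F\|\le1$ and that $F$ depends only on an interval $I$ of sites. Let $I'$ be $I$ without one endpoint. Then $D(E[F|x_{I'}])\le D(F)+C$.*

**Lemma 4 (smoothing).** *Given tables $F$ with zero defect and $\eta\in(0,1)$, there are tables $F'$ with*
$$D(F_i')\le1/\eta,\qquad\operatorname{def}(F'_i)\le C\sqrt\eta,\qquad\operatorname{val}(F')\ge\operatorname{val}(F)-C\sqrt\eta .$$

*Proof.* For an interval $I$ and a function $H$ of $x_I$, let $T_IH$ be the function $U$ of $x_I$ that minimizes
$$\mathcal E(U)=E\|U-H\|^2+\eta D(U).$$
The map $T_I$ is linear and acts on each vector coordinate separately. It preserves simplex-valued functions, since projecting onto the simplex increases neither term of $\mathcal E$.

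Choose $n\ge k$ so that all tables have depth $n-1$. Put $I=[0,n-1]$ and $F_i'=T_IF_i$. Comparison with $U=0$ gives $D(F_i')\le1/\eta$.

*Value.* Replace the tables one agent at a time. The value is $E\langle F_i,G\rangle$ for a function $G$ as in Lemma 3(c). Put $g=E[G|x_I]$. The first-order condition for $F_i'$ is $E\langle F_i-F'_i,g\rangle=\eta D(F_i',g)$, where $D(\cdot,\cdot)$ is the bilinear form of $D$. By Cauchy–Schwarz, the change in value is at most
$$\eta\sqrt{D(F_i')D(g)}\le C\sqrt\eta.$$

*Defect.* Let $I'$ be $I$ without an endpoint, and let $H$ be a simplex-valued function of $x_{I'}$. Conditioning $T_IH$ on $x_{I'}$ does not increase its distance from $H$. By Lemma 3(d), it raises the energy by at most $C$. Therefore $\mathcal E(T_{I'}H)\le\mathcal E(T_IH)+C\eta$. Strong convexity of $\mathcal E$ now gives
$$E\|T_{I'}H-T_IH\|^2\le C\eta. \tag{8}$$

Take $H=\partial^+F_i$. Zero defect means that $\partial^-F_i=H\circ\tau$. By stationarity,
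$$T_{[1,n-1]}(H\circ\tau)=(T_{[0,n-2]}H)\circ\tau.$$
By (8), the left side is within $C\sqrt\eta$ of $\partial^-F_i'$ in $L^2$, and the right side is within $C\sqrt\eta$ of $(\partial^+F'_i)\circ\tau$. ∎

**Lemma 5 (shortening).** *Given a rational $\theta\in(0,1/(N+3))$, one can compute a depth $W$ with the following property. For all $\eta\in(0,1)$ and all tables with $D(F_i)\le1/\eta$, there are tables $F^\sigma$ of depth $W$, indexed by a random seed $\sigma$, such that*
$$E_\sigma\operatorname{val}(F^\sigma)\ge\operatorname{val}(F)-C\beta,\qquad E_\sigma\operatorname{def}(F_i^\sigma)\le\operatorname{def}(F_i)+C\beta,$$
*where $\beta=\sqrt{\theta/\eta}$.*

*Proof.* **Layout.** Choose $r\ge1$ so that all ratios $Q^r(\omega,\omega')/\pi(\omega')$ lie in $[1-\theta/2,1+\theta/2]$. The same then holds for $Q^{r+1}$. Put
$$L=\lceil(r+1)/\theta\rceil,\qquad M=\lceil\theta^{-3}\rho^{-3L}\rceil,\qquad W=k+(M+1)(L+r).$$

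Divide the sites into a *head* of $\ell$ sites, followed alternately by *gaps* of $r$ sites and *blocks* of $L$ sites. The head counts as block 0. We use finitely many blocks, enough to cover the depth of the tables and to include block $M$. Let $B$ be the set of sites in blocks. Let $B^\circ$ be $B$ without the oldest site of each block.

A site lies outside $B^\circ$ for at most $r+1$ of any $L+r$ consecutive values of $\ell$. We can therefore choose $\ell\in[k+1,k+L+r]$ so that
$$\sum_i\sum_{j\notin B^\circ}E|\nabla_jF_i|^2\le N\theta/\eta .$$
For each agent put
$$\bar F=E[F|x_B],\qquad H=\partial^+F,\qquad H^\circ=E[H|x_{B^\circ}].$$
Lemma 3(a) and (b) give
$$E\|F-\bar F\|_1,\ E\|H-H^\circ\|_1\le C\beta,\qquad D(\bar F),\ D(H^\circ)\le C/\eta. \tag{9}$$

**Links.** Let $\Pi$ be the matrix whose rows all equal $\pi$, and write
$$Q^{r+1}=(1-\theta)\Pi+\theta K.$$
The matrix $K$ is stochastic, its rows lie between $\pi/2$ and $3\pi/2$, and it satisfies $\pi K=\pi$ and $KQ=QK$.

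We can thus generate $Z_B$ in two stages. First declare each gap to be a *link*, independently with probability $\theta$. Then cross the links using $K$ and the other gaps using $\Pi$. Given the set $\Lambda$ of links, $Z_B$ is a regular chain, and its maximal runs of linked blocks are independent. Given $Z_B$, each gap is a link with probability at most $3\theta$. Call a block *isolated* if it touches no link.

**Synthetic histories.** The seed $\sigma$ is the same for all agents. It consists of three things:

- the set $\Lambda$;
- contents for all non-isolated blocks, drawn from their law given $\Lambda$;
- an independent uniform index in $\{1,\dots,M\}$ for each isolated block other than the head.

From its real history $x$, an agent builds a synthetic history $Y=Y(x)$ on $B$. It reads its own observations in the non-isolated blocks from the seed. If the head is isolated, it copies the head from $x$. For an isolated block with index $m$, it takes block $m$ of $x$ and corrects it as follows.

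Let $p$ be the true law of the agent's observations in a block. Let $\hat p$ be their empirical law in blocks $1,\dots,M$ of $x$, which we call the *samples*. A block with content $v$ is kept with probability $\min(1,p(v)/\hat p(v))$. Otherwise it is redrawn from the distribution proportional to $(p-\hat p)^+$. Corrections are independent across blocks and agents. Whatever the samples are, a uniform index followed by correction produces exactly the law $p$.

Define $F^\sigma(x)$ to be the expectation of $\bar F(Y(x))$ over the corrections. This table has depth $W$.

The quantities to be estimated depend on the real process only through $Z_0,\dots,Z_\ell$ and the sites from $\ell+r$ on. At a cost of $C\theta$, we may treat these two parts as independent. Then, given the samples, both $(\Lambda,Y(x))$ and $(\Lambda,Y(\tau x))$ have exactly the law of $(\Lambda,x_B)$.

Call the samples *good* if every possible block of joint observations has empirical frequency within a factor $1\pm\theta$ of its probability, both in the real history and in its shift. There are at most $\rho^{-L}$ possible blocks, each of probability at least $\rho^L$. Each frequency has variance at most $C/M$, by geometric mixing. By Chebyshev's inequality the samples are good with probability at least $1-C\theta$. For good samples, every correction keeps its block with probability at least $1-\theta$.

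**Value.** Fix good samples and a set $\Lambda$ for which the head is isolated. The excluded cases have probability at most $C\theta$.

Let $\mu$ be the true law of a block of joint observations. The isolated synthetic blocks are independent, and their joint law across agents is at least $(1-\theta)^{N+1}\mu$. This law can be written as
$$(1-\theta_1)\mu+\theta_1\mu',\qquad\theta_1=(N+1)\theta,$$
where $\mu'$ has the same single-agent marginals as $\mu$.

We can therefore couple the synthetic histories with a true $Z_B$, drawn given $\Lambda$ and having the same head. The observations differ only on a set $J$ that contains each isolated block other than the head independently with probability $\theta_1$. Given $\Lambda$ and $J$, the two histories of each agent have the same regular law. Apply (7) and average over $\Lambda$ and $J$. The mean squared difference between the two values of $\bar F$ is at most
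$$C\theta D(\bar F)\le C\beta^2.$$
Together with (9), this proves the bound on the value.

**Defect.** Put $Y=Y(x)$ and $Y'=Y(\tau x)$, using the same seed and independent corrections. By convexity, it suffices to bound $E\|\partial^-\bar F(Y)-\partial^+\bar F(Y')\|_1$.

The set $B^\circ+1$ is $B$ without the newest site of each block. Both $Y$ and $Y'$ have the law of $x_B$, so (9) gives
$$E\|\partial^-\bar F(Y)-H^\circ(Y_{B^\circ+1})\|_1\le\operatorname{def}(F)+C\beta,$$
$$E\|\partial^+\bar F(Y')-H^\circ(Y'_{B^\circ})\|_1\le C\beta .$$
It remains to compare $H^\circ$ on $X=Y_{B^\circ+1}$ and $X'=Y'_{B^\circ}$. Fix good samples and $\Lambda$.

- On an isolated head, $X$ and $X'$ both equal $(x_1,\dots,x_{\ell-1})$.
- On a run of linked blocks they have the same law. Links are crossed by $KQ$ in $X$ and by $QK$ in $X'$, and these matrices are equal.
- On any other block they agree unless a correction changed the block. Let $p^\circ$ be the true law of $L-1$ consecutive observations. Both $X$ and $X'$ have law $p^\circ$ on this block, and they both equal $v$ with probability at least $(1-3\theta)p^\circ(v)$. Their joint law is therefore a mixture. With weight $1-3\theta$ they are equal and have law $p^\circ$. With weight $3\theta$ they follow some coupling of $p^\circ$ with itself.

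Let $J$ consist of the non-isolated blocks and the blocks that use the second mixture component. Given $\Lambda$ and $J$, the histories $X$ and $X'$ agree outside $J$, and each has the law of $x_{B^\circ}$ given $\Lambda$. Now average over $\Lambda$ and $J$. Conditionally on $X'$, each site belongs to $J$ with probability at most $3\theta+6\theta$. So (7) and (9) give
$$E\|H^\circ(X)-H^\circ(X')\|^2\le C\theta D(H^\circ)\le C\beta^2.$$
Samples that are not good contribute at most $C\theta\le C\beta$ to the defect. ∎

*Proof of Theorem 2.* If there is a common bit, Proposition 2 computes $V_{\rm stab}$. Otherwise choose $k$ with $(1-\delta)^{k-1}\le\varepsilon$ and put $\lambda=\varepsilon/(Nk)$. Define
$$\Psi(F)=\operatorname{val}(F)-\frac1\lambda\sum_i\operatorname{def}(F_i).$$
Choose $\eta$ so that Lemma 4 lowers $\Psi$ by at most $\varepsilon$. Then choose $\theta$ so that Lemma 5 lowers the expectation of $\Psi$ by at most $\varepsilon$. These choices, and the resulting depth $W$, are computable. Let $\Psi_W$ be the maximum of $\Psi$ over tables of depth $W$.

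Apply Lemmas 4 and 5 to the tables of any window policy, and fix the best seed. The seed becomes part of the plan, so the agents need no shared randomness at run time. Proposition 1 and (1) give $\Psi_W\ge V_{\rm stab}-3\varepsilon$. Lemma 2 gives $\Psi_W\le V_{\rm stab}+2\varepsilon$. The function $\Psi$ is an explicit Lipschitz function on a finite product of simplices, so a grid search approximates $\Psi_W$. After rescaling $\varepsilon$, this computes $V_{\rm stab}$ to any precision.

Finally, enumerate fully stochastic FSCs with rational parameters and evaluate each by solving a linear system. The reward is continuous in fully stochastic parameters. By Proposition 1, the enumeration eventually finds FSCs whose reward is close enough to the computed value. ∎

## 5 Conclusions

Requiring a plan to work from every initial condition changes what can be computed. With positive transitions and passive sensing, the ordinary optimal average reward is always computable. The self-stabilizing value is uncomputable for four agents, and no computable controller size suffices to approach it. In the same class it is computable for two agents, and for any number of agents when every joint observation is possible.

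The algorithm establishes computability and is not practical. Two cases remain open: three agents with arbitrary passive sensing, and problems with positive transition and observation probabilities in which actions affect observations.

## Appendix: Low-Degree Test and Energy Estimates

**Proof of Lemma 1.** Let $h_1,\dots,h_m\in\mathbb F^W$ be independent and uniform. For $I\subseteq\{1,\dots,m\}$ put $h_I=\sum_{l\in I}h_l$.

Apply the hypothesis to each of the uniform pairs $(x+h_I,\ d-\sum_{l\in I}h_l/l)$, and add the resulting relations with signs $(-1)^{|I|}$. For $j\ge1$ the argument of $f_j$ does not depend on whether $j\in I$, so its terms cancel. Writing $f=f_0$, we obtain
$$\Pr\Big[\sum_I(-1)^{|I|}f(x+h_I)\ne0\Big]\le\epsilon',\qquad\epsilon'=8\epsilon. \tag{10}$$

Put $\mathcal A_hf(x)=-\sum_{I\ne\emptyset}(-1)^{|I|}f(x+h_I)$. Fix $x$, and let $h'$ be an independent copy of $h$. Each point $x+h_I$ with $I\ne\emptyset$ is uniform. By (10), $\mathcal A_hf(x)=\mathcal A_h\mathcal A_{h'}f(x)$ except with probability $7\epsilon'$. The two operators commute, so $\mathcal A_hf(x)=\mathcal A_{h'}f(x)$ except with probability $14\epsilon'$.

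Hence for every $x$ there is a value $g(x)$ with
$$\Pr_h[\mathcal A_hf(x)\ne g(x)]\le14\epsilon'<1/2.$$
By (10) again, $f$ and $g$ differ on at most a $2\epsilon'=16\epsilon$ fraction of points.

Now fix $x,y_1,\dots,y_m$. Choose independent uniform vectors $r_l$ and $r_{l,j}$, and put $h^I_l=r_l+\sum_{j\in I}r_{l,j}$. Each tuple $h^I$ is uniform. So, except with probability $8\cdot14\epsilon'$,
$$\sum_I(-1)^{|I|}g(x+y_I)=-\sum_{U\ne\emptyset}(-1)^{|U|}\sum_I(-1)^{|I|}f(x+y_I+h^I_U).$$
For each $U\ne\emptyset$, the inner sum runs over a uniformly random cube, and it vanishes except with probability $\epsilon'$. The total failure probability is at most $119\epsilon'<1$. The left side is not random, so it is zero.

Thus all $m$-th differences of $g$ vanish. If $m=2$, then $g$ is affine. If $m=3$, its second differences define a symmetric bilinear form $b$, and $g(x)-b(x,x)/2$ is affine. ∎

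**Proof of Lemma 3.** Condition a regular chain on the values of some of the $x_j$. The result is again a Markov chain, on the allowed states at each site. Its initial and transition probabilities are at least $\delta_0=\rho^2/4$, because the probability of the later conditions varies by a factor of at most $2/\rho$ with the current state.

Put $\gamma=1-\delta_0$. All these chains have two standard properties.

- (M1) For $l\ge1$, changing the given values of $Z_{\le j}$ changes the conditional law of $Z_{\ge j+l}$ by a factor $1+O(\gamma^l)$. This follows from Doeblin coupling and the lower bound $\delta_0$.
- (M2) Replacing one interval of sites by an independent copy increases the probability of any sequence by a factor of at most $\delta_0^{-2}$. This follows by comparing the two transitions at the ends of the interval.

*(a)* Condition on $x_{J^c}$. It suffices to bound the variance of $F$ under the conditioned chain and then to average.

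For an interval $U$ let $F_U=E[F|x_{U^c}]$. Replace the entries of $x$ in $U$, from left to right, by those of an independent copy. Only sites in $J$ change. Applying (M2) to the intermediate sequences, together with Cauchy–Schwarz, gives
$$E\|F-F_U\|^2\le C|U|\sum_{j\in U\cap J}E|\nabla_jF|^2. \tag{11}$$

Let $\Delta_j=E[\,\cdot\,|Z_{\le j}]-E[\,\cdot\,|Z_{<j}]$. For fixed $j$ put $F_l=F_{[j,j+l)}$, so that $F_0=F$. For large $l$ the function $F_l$ depends only on $x_{<j}$, and then $\Delta_jF_l=0$. The difference $F_l-F_{l+1}$ depends only on $Z_{<j}$ and $Z_{\ge j+l}$. By (M1), in $L^2$ norm,
$$\|\Delta_jF\|\le\sum_{l\ge0}\|\Delta_j(F_l-F_{l+1})\|\le C\sum_{l\ge0}\gamma^l\|F-F_{l+1}\|.$$
Square this inequality, apply Cauchy–Schwarz and (11), and sum over $j$. Each site lies in at most $l+1$ intervals of length $l+1$, so
$$\operatorname{Var}F=\sum_j\|\Delta_jF\|^2\le C\sum_{l\ge0}\gamma^l(l+1)^2\sum_{j\in J}E|\nabla_jF|^2 .$$
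This proves the first claim. For (7), compare both $F(X)$ and $F(X')$ with their common conditional expectation given the sites outside $J$.

*(b) and (c).* In (b) put $G=F$. In (c) put $B=[0,n-1]$. In both cases let $g(y)=E[G|x_B=y]$. Define
$$\kappa_j(y)=\max_{\omega_-,\omega,\omega_+}\big\|E\big[G\,\big|\,x_B=y,\ (Z_{j-1},Z_j,Z_{j+1})=(\omega_-,\omega,\omega_+)\big]-g(y)\big\| .$$
The maximum is over triples allowed by $y$, and a missing neighbor at a boundary is omitted.

Each allowed triple has conditional probability at least $\delta_0^3$. Hence $\kappa_j(y)$ is at most $C$ times the norm of the conditional covariance of $G$ with the indicator of the maximizing triple. By (M1), the covariance matrix of these indicators has entries $O(\gamma^{|j-j'|})$, so its operator norm is bounded. Bessel's inequality then gives
$$\sum_j\kappa_j(y)^2\le C\qquad\text{for every }y. \tag{12}$$

Suppose that $y$ and $y'$ differ only at site $j$, where they equal $v$ and $v'$. Choose states $\omega,\omega'\in\Omega$ in which the agent observes $v$ and $v'$, and choose allowed neighbors $\omega_\pm$. Given these neighbors, the remaining sites have the same law under $y$ and $y'$. Therefore
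$$\|g(y)-g(y')\|\le\kappa_j(y)+\kappa_j(y')+E\big[\|G(Z^{j\to\omega})-G(Z^{j\to\omega'})\|\ \big|\ y,\omega_\pm\big]. \tag{13}$$

In (b), the last term is at most $C\,E[\,|\nabla_jF|\mid y]$. In (c), let $j\ge k$ and suppose that $v$ and $v'$ are adjacent in the agent's graph. We can choose $\omega$ and $\omega'$ to give the other agents the same observations, and then the last term vanishes. Connectivity handles every other pair $v,v'$ through a path of length less than $|O_i|$. The sites $j<k$ contribute at most $C$ to the energy.

Changing one symbol changes the probability of $y$ by a factor of at most $1/\delta_0$. Hence $E\,\kappa_j(y^{j\to v})^2\le C\,E\,\kappa_j(y)^2$. Squaring (13), summing over sites and using (12) proves both claims.

*(d)* Write $E[F|x_{I'}=y]=\sum_up(u|y)F(u,y)$, where $u$ is the observation at the removed endpoint. Let $y'$ differ from $y$ at one site, at distance $l$ from that endpoint. Apply (M1) to the chain conditioned on the observations at all other sites of $I'$. It gives
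$$\|p(\cdot|y)-p(\cdot|y')\|_1\le C\gamma^l.$$
Since $\|F\|\le1$, Jensen's inequality gives
$$\big\|E[F|y']-E[F|y]\big\|^2\le\sum_up(u|y)\|F(u,y')-F(u,y)\|^2+C\gamma^l .$$
Average over $y$, and sum over sites and replacement symbols. ∎
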